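\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Successive Instrument Algorithm for Learning \\ Observable Hidden Markov Models in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden Markov model (HMM) is observable if different distributions over its hidden states lead to noticeably different distributions over the next few symbols. We present the successive instrument algorithm (SIA), which learns every observable HMM in total variation distance, from independent sequences, in polynomial time. Nothing is assumed about the transition matrices, and the number of states may exceed the size of the alphabet. Earlier polynomial-time guarantees also require the transitions to be well conditioned. Under observability alone, the best known bound was quasi-polynomial in the size of the model and exponential in the inverse of the observability parameter. Our guarantee extends to every process whose future is approximately a bounded linear function of the conditional mean of some observed features.
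\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) are among the most common models for sequential data. The distribution generated by an HMM can be learned from polynomially many sequences~\cite{AW}, but doing so efficiently is at least as hard as learning parities with noise~\cite{KMR,MR}. An efficient algorithm is therefore expected to need an assumption. Mossel and Roch~\cite{MR} and Hsu, Kakade and Zhang~\cite{HKZ} obtained polynomial time when both the emissions and the transitions are far from singular. The first condition says that the symbols carry information about the states. The second restricts the dynamics, and fails as soon as two states have the same transition probabilities. We ask whether the first condition is enough.

\subsection{Observable HMMs} \label{sec:obs}

Let $\Sigma$ be an alphabet of size $n\ge2$. An HMM with $k$ states and horizon $T$ consists of a Markov chain $S_1,\dots,S_T$ on $\{1,\dots,k\}$ and of symbols $x_1,\dots,x_T\in\Sigma$. Given the chain, the symbols are independent, and the law of $x_t$ depends on the chain only through $S_t$. The transition and emission probabilities may vary with $t$. We write $P$ for the law of $x=x_1\cdots x_T$.

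Fix a window length $m\le T$. For $0\le t\le T-m$, let $O_t$ be the $n^m$-by-$k$ matrix whose $i$th column is the law of $x_{t+1}\cdots x_{t+m}$ when the chain is started from $S_{t+1}=i$. For $0<\gamma\le1$, the HMM is \emph{$(m,\gamma)$-observable} if
\begin{equation} \label{obs}
\|O_t(p-p')\|_1\ \ge\ \gamma\,\|p-p'\|_1
\end{equation}
for all such $t$ and all probability vectors $p,p'\in\R^k$. \medskip

\noindent\textbf{Learning Observable HMMs:} Given independent sequences from an $(m,\gamma)$-observable HMM, compute a distribution $Q$ that can be efficiently evaluated and sampled, and that satisfies $\TV(P,Q)\le\epsilon$. \medskip

For $m=1$, condition~\eqref{obs} is due to Even-Dar, Kakade and Mansour~\cite{EKM} and involves the emissions only. It holds, for instance, for anchor HMMs~\cite{SCH} in which each state emits a symbol of its own with probability at least $\gamma$. Taking $m>1$ allows overcomplete models, that is, $k>n$. Conditions of this type are standard in partially observable reinforcement learning, where they give polynomial sample complexity through algorithms that are not computationally efficient~\cite{JKKL,LCSJ,CBM}.

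\subsection{Spectral and Short-Memory Algorithms}

Spectral algorithms estimate the matrix of joint probabilities of a window of the past and a window of the future. They invert it to obtain one linear operator per symbol, and multiply these operators along a sequence. Their guarantees depend on the smallest relevant singular value of that matrix~\cite{HKZ,SBG}. Observability does not bound this value: it may be exponentially small, or zero. Discarding the small singular values is not a remedy by itself, since omitting an arbitrarily small one can cause a large error~\cite{KRS}. For overcomplete models, the required bounds have been proved under structural conditions on the transitions, combined with random or smoothed emissions~\cite{SKLV,BCPV}.

A second approach uses observability only. Golowich, Moitra and Rohatgi showed that the posterior on the current state forgets the distant past at an exponential rate, so that it suffices to tabulate windows of logarithmic length. For HMMs, their results give the following bound.

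\begin{theorem}[\cite{GMR}] \label{th:gmr}
A $(1,\gamma)$-observable HMM can be learned to accuracy $\epsilon$ in time $n^{\mathcal O(\gamma^{-4}\log(knT/(\gamma\epsilon)))}$.
\end{theorem}

\noindent Quasi-polynomial time is also what is known for longer windows; see the account in~\cite[Section~1.3]{LM}. To the best of our knowledge, no polynomial bound was available, even for constant $m$ and $\gamma$. Polynomial time is possible for all HMMs if the learner may request continuations of prefixes of its choice~\cite{KKMZ,LM}, but independent sequences do not provide such access.

\subsection{Contribution and Outline of the Paper}

We make two contributions.
\begin{itemize}
\item We introduce the successive instrument algorithm (SIA), which needs no lower bound on the singular values of any matrix of moments (Section~\ref{sec:alg}).
\item We analyze SIA (Section~\ref{sec:analysis}) and obtain the following result.
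\begin{quote}
\textbf{Theorem~\ref{th:hmm}.} With probability at least $1-\delta$, SIA learns any $(m,\gamma)$-observable HMM to accuracy $\epsilon$, using $\poly(n^m,T,1/\gamma,1/\epsilon,\log(1/\delta))$ sequences and operations.
\end{quote}
The degree of the polynomial is an absolute constant. The theorem follows from a more general one (Theorem~\ref{th:main}), which assumes neither hidden states nor exact low rank. The factor $n^m$ can be avoided for HMMs that are observable in the sense of Kalman, and when signed combinations of states are detected by single words of any length (Corollaries~\ref{cor:kalman} and~\ref{cor:words}).
\end{itemize}
Section~\ref{sec:ex} gives a six-state example on which both earlier approaches fail. It also shows that a polynomial dependence on $m$, or on $\log(1/\gamma)$, would give an efficient algorithm for noisy parities.

\subsection{Notations}

For a word $h$, we write $h_{\le s}$ for its first $s$ symbols and $h_{>s}$ for the others. Concatenation is written $hw$. For a distribution $Q$ on $\Sigma^T$, $Q(h)$ is the probability of the prefix $h$, and $Q(\cdot|h)$ is the conditional law of the next symbol. The total variation distance is $\TV(P,Q)=\frac12\|P-Q\|_1$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_F$ is the Frobenius norm, $e_\sigma$ is a standard basis vector, and $v_+$ is the entrywise positive part of $v$. A matrix may have no columns, in which case its product with the empty vector is zero. Running times count arithmetic operations on real numbers, including square roots.

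\section{Successive Instrument Algorithm} \label{sec:alg}

We describe SIA in a general setting. An \emph{example} is a random tuple $(x,\phi_0,\dots,\phi_{T-1})$, where $x\in\Sigma^T$ has law $P$ and the \emph{features} $\phi_t\in\R^D$ satisfy $\|\phi_t\|\le1$. For an observable HMM, $\phi_t$ will be the indicator vector of $x_{t+1}\cdots x_{t+m}$. Put $\phi_T=0$ and, for $0\le t<T$,
\[
\chi_t=\big(\phi_t,\ e_{x_{t+1}}\otimes\phi_{t+1},\ e_{x_{t+1}}\big)\in\R^d,\qquad d=D+nD+n,
\]
so that $\|\chi_t\|\le\sqrt3$. We split the rows of a matrix $X_t$ with $d$ rows in the same way, into blocks $Z_t$, $(Y_{t,\sigma})_{\sigma\in\Sigma}$ and $V_t$.

SIA stores an estimate $b$ of $\E\phi_0$ and matrices $X_0,\dots,X_{T-1}$. Each column of $X_t$ is an estimate of $\E[g(x_{\le t})\chi_t]$ for some function $g:\Sigma^t\to[-1,1]$, which we call an \emph{instrument}. Such a column records, for one signed mixture of histories, the features before and after one more symbol is read. The algorithm has two parameters $\tau,\kappa\in(0,1)$, and we put $L=n/\kappa$.

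\paragraph{The model.} The stored data define a distribution $Q$ by induction on the length of the history. Let $h\in\Sigma^t$ with $0\le t<T$, and let $p_s=Q(h_s|h_{\le s-1})$ for $1\le s\le t$. To vectors $c_0,\dots,c_t$, where $c_s$ has one entry per column of $X_s$, we associate the residuals
\begin{equation} \label{res}
r_0=b-Z_0c_0,\qquad r_s=p_s^{-1}\,Y_{s-1,h_s}\,c_{s-1}-Z_sc_s\quad(1\le s\le t).
\end{equation}
We solve the strictly convex least squares problem
\begin{equation} \label{ls}
J(h)^2=\min_{c_0,\dots,c_t}\ \sum_{s=0}^t\big(\|r_s\|^2+\tau^2\|c_s\|^2\big),\qquad J(h)\ge0,
\end{equation}
and put $v(h)=V_tc_t$ at the minimizer. Let $\pi(h)=v(h)_+/\|v(h)_+\|_1$, with $\pi(h)$ uniform if $v(h)_+=0$. Finally, let $Q(\sigma|h)=(1-\kappa)\pi_\sigma(h)+\kappa/n$. Then
\begin{equation} \label{floor}
Q(\sigma|h)\ge1/L\qquad\text{and}\qquad\TV\big(Q(\cdot|h),\pi(h)\big)\le\kappa .
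\end{equation}
All the coefficients are recomputed whenever a symbol is appended. Evaluating or sampling $Q$ therefore takes $T$ least squares solves.

\paragraph{The instruments.} New instruments are read off the residuals at the minimizer of~\eqref{ls}. Put $\lambda_s=r_s/J(h)$, with $\lambda_s=0$ if $J(h)=0$, and define the \emph{test vectors} in $\R^d$
\[
\mu_s(h)=\big(\lambda_s,\ -p_{s+1}^{-1}\,e_{h_{s+1}}\otimes\lambda_{s+1},\ 0\big)\quad(0\le s<t),\qquad\mu_t(h)=(\lambda_t,0,0).
\]
The vector $\mu_s(h)$ depends on the symbols after time $s$, whereas an instrument may not. We therefore draw these symbols from the model. For $0\le s\le t<T$, let
\begin{equation} \label{G}
G_{s,t}=\frac1L\,\E\big[\chi_s\,\mu_s(x_{\le s}w)^\top\big].
\end{equation}
Here $x$ and $\chi_s$ come from one example, and $w\in\Sigma^{t-s}$ is a continuation of $x_{\le s}$ drawn from $Q$ with fresh randomness. In each round, SIA stores the column of these matrices that is worst approximated by the columns it already has.

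\renewcommand{\thealgorithm}{SIA}
\begin{algorithm}[ht!]
\caption{Successive Instrument Algorithm}
\begin{algorithmic}[1]
\REQUIRE Independent examples, parameters $\tau$ and $\kappa$, and a batch size $N$.
\ENSURE A distribution $Q$ on $\Sigma^T$.
\STATE Let $b$ be the average of $\phi_0$ over $N$ examples, and let $X_0,\dots,X_{T-1}$ have no columns.
\LOOP
\STATE Let $Q$ be the model defined by $b,X_0,\dots,X_{T-1}$.
\STATE For each $0\le s\le t<T$, estimate $G_{s,t}$ by its empirical version $\hat G_{s,t}$ on $N$ fresh examples.
\STATE Among all pairs $(s,t)$ and all columns $u$ of $\hat G_{s,t}$, select one that maximizes
$\rho_s(u)=\min_c\big(\|u-X_sc\|^2+\tau^2\|c\|^2\big)$.
\STATE If $\rho_s(u)\le\tau^2$, return $Q$. Otherwise, append $u$ to $X_s$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Several ingredients of SIA come from earlier work.
\begin{enumerate}
\item[(i)] Representing a history by expected features of the future is the idea of predictive states~\cite{LSS}. Functions of the past are used as instruments in~\cite{HDG}, where they are fixed in advance. Enlarging a table until it becomes consistent goes back to Angluin~\cite{An}, and is applied to HMMs with conditional queries in~\cite{KKMZ}.
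\item[(ii)] Step~5 is a greedy column selection. Gillis~\cite{Gi} handles rank-deficient matrices in such a selection by confining the coefficients of the projection to the simplex. We bound them with a quadratic penalty, and count the rounds with the determinant argument used for linear bandits~\cite{APS}.
\item[(iii)] Problem~\eqref{ls} is a form of least squares smoothing~\cite{RTS}. Liu and Moitra~\cite{LM} use convex programs during sampling to keep errors from compounding. Golowich, Liu and Shetty~\cite{GLS} combine a program over the whole prefix with a growing set of tests, to learn models with low-rank logits. Both works query the unknown model on prefixes of their choice. In SIA, the matrices~\eqref{G} take the place of these queries; see Lemmas~\ref{lem:test} to~\ref{lem:J}.
\end{enumerate}

\section{Correctness of SIA} \label{sec:analysis}

Section~\ref{sec:ass} states our assumption and fixes the parameters. Section~\ref{sec:exact} explains why small residuals force correct predictions. Section~\ref{sec:key} contains the key lemmas, and Section~\ref{sec:main} the main theorems. Sections~\ref{sec:gen} and~\ref{sec:miss} give extensions.

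\subsection{Assumptions and Definitions} \label{sec:ass}

For $h\in\Sigma^t$, define $q_t(h)=\E[\phi_t\,1\{x_{\le t}=h\}]$, and write $q_0=\E\phi_0$. For $t<T$, define also
\[
\xi_t(h)=\E[\chi_t\,1\{x_{\le t}=h\}]=\Big(q_t(h),\ \big(q_{t+1}(h\sigma)\big)_\sigma,\ \big(P(h\sigma)\big)_\sigma\Big).
\]

\begin{assumption}[Sufficient Features] \label{ass}
There are $\Lambda\ge1$, $\eta\ge0$ and vectors $a_t(f)\in\R^D$, for $0\le t<T$ and $f\in\Sigma^{T-t}$, such that for every $t$,
\[
\sum_f\|a_t(f)\|\le\Lambda\qquad\text{and}\qquad\sum_{h\in\Sigma^t}\sum_f\big|P(hf)-\ip{a_t(f)}{q_t(h)}\big|\le\eta .
\]
\end{assumption}

In words, the conditional law of the whole future is, up to an average error $\eta$, a bounded linear function of the conditional mean of $\phi_t$. The algorithm is given $\Lambda$, but not the vectors $a_t(f)$. For a word $w$ of length $1\le j\le T-t$, let $a_t(w)$ be the sum of $a_t(f)$ over all $f$ that begin with $w$. By the triangle inequality, for each such $j$,
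\begin{equation} \label{marg}
\sum_{w\in\Sigma^j}\|a_t(w)\|\le\Lambda,\qquad\sum_{h\in\Sigma^t}\sum_{w\in\Sigma^j}\big|P(hw)-\ip{a_t(w)}{q_t(h)}\big|\le\eta .
\end{equation}

\paragraph{Definition (Admissible Vectors and Defects).} A vector is \emph{admissible at time $s$} if it equals $\sum_{h\in\Sigma^s}g(h)\xi_s(h)$ for an instrument $g$. The \emph{defects} of $X_s$ are the vectors
\[
\Delta_s(\sigma)=Z_s^\top a_s(\sigma)-V_s^\top e_\sigma,\qquad\Delta_s(\sigma w)=Z_s^\top a_s(\sigma w)-Y_{s,\sigma}^\top a_{s+1}(w),
\]
where $\sigma\in\Sigma$ and $w$ is a nonempty word of length at most $T-s-1$.

\paragraph{Parameters.} Given $\epsilon,\delta\in(0,1)$, let $\kappa=\epsilon/(2T)$, so that $L=2nT/\epsilon$. Let $\tau<1$ be the largest power of $1/2$ with
\begin{equation} \label{tau}
\sqrt\tau\,\log_2(2/\tau)\ \le\ \frac{\epsilon^3}{2560\,T^5n^{3/2}d^2\Lambda}.
\end{equation}
Put $R=4d\log_2(2/\tau)$ and $N=\lceil32\,\tau^{-2}\ln(3T^3R/\delta)\rceil$. The numbers $1/\tau$, $R$ and $N$ are polynomial in $n,D,T,\Lambda,1/\epsilon$ and $\log(1/\delta)$.

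\subsection{Prediction in the Exact Case} \label{sec:exact}

The next identity writes the prediction as an initial term plus a sum of local errors. No product of estimated matrices appears in it.

\begin{lemma} \label{lem:id}
Let $h\in\Sigma^t$ with $t<T$, let $\sigma\in\Sigma$, and let $c_0,\dots,c_t$ be arbitrary, with residuals~\eqref{res}. Then
\[
Q(h)\,(V_tc_t)_\sigma=\ip{a_0(h\sigma)}{b}-\sum_{s=0}^tQ(h_{\le s})\Big(\ip{a_s(h_{>s}\sigma)}{r_s}+\ip{\Delta_s(h_{>s}\sigma)}{c_s}\Big).
\]
\end{lemma}
\begin{proof}
Abbreviate $Q_s=Q(h_{\le s})$, $a_s=a_s(h_{>s}\sigma)$ and $\Delta_s=\Delta_s(h_{>s}\sigma)$, and let $I_s=Q_s\ip{a_s}{Z_sc_s}$. We have $I_0=\ip{a_0}{b}-\ip{a_0}{r_0}$. For $s<t$, Equation~\eqref{res} and $Q_{s+1}=Q_sp_{s+1}$ give
\begin{align*}
I_{s+1}&=Q_s\ip{a_{s+1}}{Y_{s,h_{s+1}}c_s}-Q_{s+1}\ip{a_{s+1}}{r_{s+1}}\\
&=I_s-Q_s\ip{\Delta_s}{c_s}-Q_{s+1}\ip{a_{s+1}}{r_{s+1}}.
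\end{align*}
Finally, $Q_t(V_tc_t)_\sigma=I_t-Q_t\ip{\Delta_t}{c_t}$. Adding these equations proves the lemma.
\end{proof}

\begin{theorem} \label{th:exact}
Suppose that Assumption~\ref{ass} holds with $\eta=0$, that $b=q_0$, and that every column of every $X_s$ is admissible at time $s$. If all the residuals of $c_0,\dots,c_t$ vanish, then $(V_tc_t)_\sigma=P(h\sigma)/Q(h)$ for all $\sigma$.
\end{theorem}
\begin{proof}
Consider a column of $X_s$ with instrument $g$. By~\eqref{marg}, both terms of the corresponding entry of $\Delta_s(w)$ equal $\sum_{h'\in\Sigma^s}g(h')P(h'w)$. Hence all the defects vanish. Since $\ip{a_0(h\sigma)}{q_0}=P(h\sigma)$, the result follows from Lemma~\ref{lem:id}.
\end{proof}

Thus the coefficients need not be identified: any consistent choice predicts correctly. The main difficulty is to show that the stored columns admit a nearly consistent choice of moderate norm along most histories.

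\subsection{Key Lemmas} \label{sec:key}

Lemmas~\ref{lem:stop} to~\ref{lem:J} show that SIA stops, and that $J(h)$ is then small on average when $h$ is drawn from $Q$. They hold for every distribution of the examples. Lemmas~\ref{lem:def} and~\ref{lem:pred} use Assumption~\ref{ass} to make Theorem~\ref{th:exact} robust, and Lemma~\ref{lem:tv} turns prediction errors into total variation distance.

\begin{lemma} \label{lem:stop}
No matrix $X_s$ ever has more than $R$ columns. Hence SIA stops after at most $TR+1$ rounds.
\end{lemma}
\begin{proof}
Let $M=X_sX_s^\top+\tau^2I$. The formula for ridge regression gives $\rho_s(u)=\tau^2u^\top M^{-1}u$. Appending $u$ multiplies $\det M$ by $1+u^\top M^{-1}u$, which exceeds $2$ when $\rho_s(u)>\tau^2$. Every stored column has norm at most $\sqrt3$, because $\|\mu_s(h)\|\le L$ (see Lemma~\ref{lem:test}). If $X_s$ has $yd$ columns, the inequality of arithmetic and geometric means therefore gives
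\[
2^{yd}\tau^{2d}\le\det M\le(\tau^2+3y)^d .
\]
Hence $2^y\le(1+3y)/\tau^2\le4\cdot2^{y/2}/\tau^2$, that is, $y\le4\log_2(2/\tau)$.
\end{proof}

We call a run \emph{accurate} if $\|b-q_0\|\le\tau$ and if, in every round, $\|\hat G_{s,t}-G_{s,t}\|_F\le\tau$ for all $s\le t$.

\begin{lemma} \label{lem:acc}
A run is accurate with probability at least $1-\delta$. In an accurate run, every column of $X_s$ is within distance $\tau$ of a vector that is admissible at time $s$.
\end{lemma}
\begin{proof}
The first claim is proved in Appendix~\ref{appA}. For the second, recall that $w$ in~\eqref{G} is independent of the example given $x_{\le s}$. Therefore
\begin{equation} \label{Gsum}
G_{s,t}=\frac1L\sum_{h\in\Sigma^t}\frac{Q(h)}{Q(h_{\le s})}\ \xi_s(h_{\le s})\,\mu_s(h)^\top .
\end{equation}
The $j$th column of this matrix is admissible: its instrument maps $h'\in\Sigma^s$ to the average over $w$ of the $j$th entry of $\mu_s(h'w)/L$, which lies in $[-1,1]$.
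\end{proof}

\begin{lemma} \label{lem:test}
For any stored data, any $h\in\Sigma^t$ with $t<T$, and any $0\le s\le t$, we have $\|\mu_s(h)\|\le L$ and $\|X_s^\top\mu_s(h)\|\le\tau$. Moreover,
\[
J(h)\ \le\ \|b-q_0\|+\sum_{s=0}^t\frac{\ip{\mu_s(h)}{\xi_s(h_{\le s})}}{Q(h_{\le s})}.
\]
\end{lemma}
\begin{proof}
Write $J=J(h)$. If $J=0$, all the test vectors vanish and the claims hold. Otherwise $\sum_s\|\lambda_s\|^2\le1$, and~\eqref{floor} gives $\|\mu_s(h)\|\le L$. The optimality condition of~\eqref{ls} with respect to $c_s$ is
\begin{equation} \label{opt}
Z_s^\top r_s-p_{s+1}^{-1}\,Y_{s,h_{s+1}}^\top r_{s+1}=\tau^2c_s,
\end{equation}
where the second term is absent for $s=t$. The left-hand side equals $J\,X_s^\top\mu_s(h)$, and $\tau\|c_s\|\le J$. This proves the second claim.

Take the inner product of~\eqref{opt} with $c_s$ and sum over $s$. By~\eqref{res}, the result is
\[
\ip{r_0}{b}-\sum_{s=0}^t\|r_s\|^2=\tau^2\sum_{s=0}^t\|c_s\|^2 .
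\]
Hence $\ip{r_0}{b}=J^2$, and so $J=\ip{\lambda_0}{b}\le\|b-q_0\|+\ip{\lambda_0}{q_0}$. On the other hand,
\[
\frac{\ip{\mu_s(h)}{\xi_s(h_{\le s})}}{Q(h_{\le s})}=\frac{\ip{\lambda_s}{q_s(h_{\le s})}}{Q(h_{\le s})}-\frac{\ip{\lambda_{s+1}}{q_{s+1}(h_{\le s+1})}}{Q(h_{\le s+1})},
\]
where the last term is again absent for $s=t$. The sum over $s$ telescopes to $\ip{\lambda_0}{q_0}$.
\end{proof}

By~\eqref{Gsum}, averaging the last inequality of Lemma~\ref{lem:test} over $Q$ produces the traces of the matrices $G_{s,t}$. The rows of $G_{s,t}$ are nearly orthogonal to the stored columns. When SIA stops, the columns of $G_{s,t}$ are close to bounded combinations of the stored columns. Such a matrix has a small square, and hence a small trace.

\begin{lemma} \label{lem:nil}
Let $G=XC+E\in\R^{d\times d}$, where $\|G\|_F\le\sqrt3$, $\|GX\|_F\le\sqrt3\,\tau$, $\|C\|_F\le\sqrt d$ and $\|E\|_F\le2\tau\sqrt d$. Then $|\tr G|\le d\sqrt{6\tau}$.
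\end{lemma}
\begin{proof}
Since $G^2=(GX)C+GE$, we have $\|G^2\|_F\le3\sqrt3\,\tau\sqrt d\le6\tau\sqrt d$. Let $\theta_1,\dots,\theta_d$ be the complex eigenvalues of $G$. The Schur triangular form of $G^2$ shows that $\sum_i|\theta_i|^4\le\|G^2\|_F^2\le36\tau^2d$. By H\"older's inequality, $\sum_i|\theta_i|\le d^{3/4}(36\tau^2d)^{1/4}=d\sqrt{6\tau}$.
\end{proof}

From now on, $Q$, $J$, $v$ and $X_s$ refer to the last round of an accurate run. We write $\E_t$ for the expectation over $h\in\Sigma^t$ drawn with probability $Q(h)$.

\begin{lemma} \label{lem:J}
For every $0\le t<T$, we have $\E_tJ(h)\le4TLd\sqrt\tau$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:test} and~\eqref{Gsum},
\[
\E_tJ(h)\le\tau+L\sum_{s=0}^t\tr G_{s,t}.
\]
Fix $s$. Since SIA has stopped, each column $u$ of $\hat G_{s,t}$ has a vector $c$ with $\|c\|\le1$ and $\|u-X_sc\|\le\tau$. Hence $G_{s,t}=X_sC+E$ with $\|C\|_F\le\sqrt d$ and $\|E\|_F\le\tau\sqrt d+\tau\le2\tau\sqrt d$. Equation~\eqref{G} and Lemma~\ref{lem:test} give $\|G_{s,t}\|_F\le\sqrt3$ and $\|G_{s,t}X_s\|_F\le\sqrt3\,\tau/L\le\sqrt3\,\tau$. By Lemma~\ref{lem:nil}, $\E_tJ(h)\le\tau+TLd\sqrt{6\tau}\le4TLd\sqrt\tau$.
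\end{proof}

\begin{lemma} \label{lem:def}
Let Assumption~\ref{ass} hold with $\eta\le\tau$. For $0\le s<T$ and $1\le j\le T-s$,
\[
\sum_{w\in\Sigma^j}\|\Delta_s(w)\|\le4R\Lambda\sqrt n\,\tau .
\]
\end{lemma}
\begin{proof}
We bound the Euclidean norm by the $\ell_1$ norm, and treat each of the at most $R$ columns of $X_s$ separately. By Lemma~\ref{lem:acc}, a column is the sum of an admissible vector, with instrument $g$, and of an error $(z',(y'_\sigma)_\sigma,v')$ of norm at most $\tau$. The corresponding entry of $\Delta_s(w)$ is linear in the column.

For the admissible part, compare each of the two terms of this entry with $\sum_{h\in\Sigma^s}g(h)P(hw)$. By~\eqref{marg} at time $s$, the absolute differences for the first term sum over $w$ to at most $\eta$. The same holds for the second term, by~\eqref{marg} at time $s+1$ if $j\ge2$, and with no error if $j=1$. This part thus contributes at most $2\eta$.

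For the error part, the first term contributes at most $\Lambda\|z'\|\le\Lambda\tau$. The second contributes at most $\Lambda\sum_\sigma\|y'_\sigma\|\le\Lambda\sqrt n\,\tau$ if $j\ge2$, and at most $\|v'\|_1\le\sqrt n\,\tau$ if $j=1$. The total for one column is at most $4\Lambda\sqrt n\,\tau$.
\end{proof}

\begin{lemma} \label{lem:pred}
Let Assumption~\ref{ass} hold with $\eta\le\tau$, and let $0\le t<T$. There are nonnegative functions $A$ and $K$ on $\Sigma^t$, with $\E_tA\le2\Lambda\tau$ and $\E_tK\le5TR\Lambda\sqrt n$, such that
\[
\sum_\sigma\Big|v_\sigma(h)-\frac{P(h\sigma)}{Q(h)}\Big|\ \le\ A(h)+J(h)K(h)\qquad\text{for all }h\in\Sigma^t.
\]
\end{lemma}
\begin{proof}
At the minimizer of~\eqref{ls}, we have $\|r_s\|\le J(h)$ and $\|c_s\|\le J(h)/\tau$. By Lemma~\ref{lem:id}, the inequality holds with
\begin{align*}
A(h)&=\frac1{Q(h)}\sum_\sigma\big|\ip{a_0(h\sigma)}{b}-P(h\sigma)\big|,\\
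K(h)&=\frac1{Q(h)}\sum_\sigma\sum_{s=0}^tQ(h_{\le s})\Big(\|a_s(h_{>s}\sigma)\|+\tau^{-1}\|\Delta_s(h_{>s}\sigma)\|\Big).
\end{align*}
By~\eqref{marg}, $\E_tA\le\eta+\Lambda\|b-q_0\|\le2\Lambda\tau$. In $\E_tK$, the probabilities $Q(h_{\le s})$ sum to one for each fixed value of $w=h_{>s}\sigma$. Hence~\eqref{marg} and Lemma~\ref{lem:def} give
\[
\E_tK=\sum_{s=0}^t\ \sum_{w\in\Sigma^{t+1-s}}\big(\|a_s(w)\|+\tau^{-1}\|\Delta_s(w)\|\big)\le T\big(\Lambda+4R\Lambda\sqrt n\big).\qedhere
\]
\end{proof}

\begin{lemma} \label{lem:tv}
For any distributions $P$ and $Q$ on $\Sigma^T$,
\[
\TV(P,Q)\le\sum_{t=0}^{T-1}\sum_{h\in\Sigma^t}\min\{P(h),Q(h)\}\ \TV\big(P(\cdot|h),Q(\cdot|h)\big),
\]
where the terms with $\min\{P(h),Q(h)\}=0$ are zero.
\end{lemma}
\begin{proof}
Let $\omega(h)=\min\{P(h),Q(h)\}$. If $\omega(h)>0$, then
\[
\sum_\sigma\omega(h\sigma)\ge\omega(h)\sum_\sigma\min\{P(\sigma|h),Q(\sigma|h)\}=\omega(h)\Big(1-\TV\big(P(\cdot|h),Q(\cdot|h)\big)\Big).
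\]
Sum over $h$ and $t$. The total of $\omega$ over $\Sigma^t$ is $1$ for $t=0$ and $1-\TV(P,Q)$ for $t=T$.
\end{proof}

\subsection{Correctness of SIA for Observable HMMs} \label{sec:main}

We first treat arbitrary sufficient features.

\begin{theorem} \label{th:main}
Let the parameters be as in Section~\ref{sec:ass}, and let Assumption~\ref{ass} hold with $\eta\le\tau$. With probability at least $1-\delta$, SIA returns a distribution $Q$ with $\TV(P,Q)\le\epsilon$. The number of examples, the running time, and the time needed to evaluate or sample $Q$ are all $\poly(n,D,T,\Lambda,1/\epsilon,\log(1/\delta))$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:stop}, SIA uses at most $3T^3RN$ examples. Each of them requires at most $T$ least squares problems in at most $TR$ unknowns, and step~5 requires at most $T^2d$ smaller ones per round. This proves the complexity bounds.

By Lemma~\ref{lem:acc}, we may assume that the run is accurate. Fix $h\in\Sigma^t$ with $t<T$ and $P(h)>0$. Let $\ell=P(h)/Q(h)$ and $\zeta=\|v(h)-\ell P(\cdot|h)\|_1$. Since $\ell P(\cdot|h)\ge0$, we have $\|v(h)_+-\ell P(\cdot|h)\|_1\le\zeta$. It follows that
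\[
\|\ell\pi(h)-v(h)_+\|_1=\big|\ell-\|v(h)_+\|_1\big|\le\zeta,
\]
and so $\ell\,\TV(P(\cdot|h),\pi(h))\le\zeta$. By~\eqref{floor} and Lemma~\ref{lem:pred},
\[
\min\{1,\ell\}\,\TV\big(P(\cdot|h),Q(\cdot|h)\big)\le\kappa+\min\{1,\zeta\}\le\kappa+A(h)+\sqrt{J(h)K(h)} .
\]
Lemma~\ref{lem:tv} and the Cauchy--Schwarz inequality now give
\[
\TV(P,Q)\le\sum_{t=0}^{T-1}\Big(\kappa+2\Lambda\tau+\sqrt{\E_tJ\cdot\E_tK}\Big).
\]
By Lemmas~\ref{lem:J} and~\ref{lem:pred}, and then by~\eqref{tau},
\[
\E_tJ\cdot\E_tK\le20\,T^2LdR\Lambda\sqrt{n\tau}=\frac{160\,T^3n^{3/2}d^2\Lambda}{\epsilon}\,\sqrt\tau\log_2(2/\tau)\le\frac{\epsilon^2}{16T^2}.
\]
Equation~\eqref{tau} also gives $2\Lambda\tau\le\epsilon/(4T)$. Since $\kappa=\epsilon/(2T)$, each term of the sum is at most $\epsilon/T$.
\end{proof}

The following criterion is a convenient way to check Assumption~\ref{ass}. For $g:\Sigma^t\to\R$, let $P_g(f)=\sum_hg(h)P(hf)$, which is a signed measure on $\Sigma^{T-t}$, and let $q_g=\sum_hg(h)q_t(h)$.

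\begin{lemma} \label{lem:crit}
Let $0<\beta\le1$, and suppose that $\|q_g\|\ge\beta\|P_g\|_1$ for all $0\le t<T$ and all $g:\Sigma^t\to\R$. Then Assumption~\ref{ass} holds with $\eta=0$ and $\Lambda=D/\beta$.
\end{lemma}
\begin{proof}
Fix $t$. Choose at most $D$ functions $g_i$ such that the vectors $q_{g_i}$ form an orthonormal basis of the span of the $q_t(h)$. Put $a_t(f)=\sum_iP_{g_i}(f)\,q_{g_i}$. Then $\sum_f\|a_t(f)\|\le\sum_i\|P_{g_i}\|_1\le D/\beta$. For a history $h$ with indicator function $1_h$, the function $g=1_h-\sum_i\ip{q_{g_i}}{q_t(h)}\,g_i$ satisfies $q_g=0$. Hence $P_g=0$, which says that $P(hf)=\ip{a_t(f)}{q_t(h)}$ for all $f$.
\end{proof}

\begin{theorem} \label{th:hmm}
With probability at least $1-\delta$, SIA learns any $(m,\gamma)$-observable HMM to accuracy $\epsilon$, using $\poly(n^m,T,1/\gamma,1/\epsilon,\log(1/\delta))$ sequences and operations.
\end{theorem}
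\begin{proof}
Let $D=n^m$, and let $\phi_t$ be the indicator vector of $x_{t+1}\cdots x_{t+m}$, where the positions after $T$ are filled with a fixed symbol. Given $g:\Sigma^t\to\R$, define $\alpha\in\R^k$ by $\alpha_i=\E[g(x_{\le t})1\{S_{t+1}=i\}]$. By the Markov property, $P_g$ is the combination, with weights $\alpha_i$, of the laws of the future started from each state. Hence $\|P_g\|_1\le\|\alpha\|_1$.

Suppose that $t\le T-m$, so that $q_g=O_t\alpha$. Write $\alpha=\alpha'+\nu e_1$, where $\nu=\sum_i\alpha_i$. The columns of $O_t$ sum to one, so $|\nu|\le\|q_g\|_1$. The entries of $\alpha'$ sum to zero, so $\alpha'$ is a multiple of a difference of probability vectors. By~\eqref{obs},
\[
\gamma\|\alpha'\|_1\le\|O_t\alpha'\|_1\le\|q_g\|_1+|\nu|\le2\|q_g\|_1 .
\]
Therefore $\|P_g\|_1\le3\|q_g\|_1/\gamma$. If $t>T-m$, the window contains the whole future and $\|P_g\|_1=\|q_g\|_1$. Thus Lemma~\ref{lem:crit} applies with $\beta=\gamma/(3\sqrt D)$, and Theorem~\ref{th:main} concludes the proof.
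\end{proof}

\subsection{Generalization to Long Windows} \label{sec:gen}

Other choices of features avoid the factor $n^m$. The first uses the observability matrix of linear systems theory. No controllability condition is needed.

\begin{corollary} \label{cor:kalman}
Consider a time-homogeneous HMM with column-stochastic emission matrix $B$ and transition matrix $W$. Suppose that the matrix $\Omega$ obtained by stacking $B,BW,\dots,BW^{m-1}$ satisfies $\|\Omega\alpha\|\ge\gamma\|\alpha\|$ for all $\alpha\in\R^k$, where $0<\gamma\le1$. From sequences of length $T+m$, the law of the first $T$ symbols can be learned to accuracy $\epsilon$, with probability at least $1-\delta$, in time $\poly(n,m,T,1/\gamma,1/\epsilon,\log(1/\delta))$.
\end{corollary}
\begin{proof}
Take $\phi_t=m^{-1/2}(e_{x_{t+1}},\dots,e_{x_{t+m}})$, so that $D=nm\ge k$. With $\alpha$ as in the previous proof, $q_g=m^{-1/2}\Omega\alpha$. Hence $\|q_g\|\ge\gamma\|\alpha\|_1/\sqrt{mk}$. Apply Lemma~\ref{lem:crit} with $\beta=\gamma/(m\sqrt n)$, and then Theorem~\ref{th:main}.
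\end{proof}

The second choice needs no window length. A \emph{located word} is the event that a given nonempty word occurs at a given position.

\begin{corollary} \label{cor:words}
Suppose that, for each $t<T$, the signed measures $P_g$ with $g:\Sigma^t\to\R$ form a space of dimension at most $k$. Suppose also that for each $g$, some located word $F$ satisfies $|P_g(F)|\ge\gamma\|P_g\|_1$, where $0<\gamma\le1$. Then $P$ can be learned to accuracy $\epsilon$, with probability at least $1-\delta$, in time $\poly(n,k,T,1/\gamma,1/\epsilon,1/\delta)$.
\end{corollary}

The proof compresses the indicators of all located words with a random sketch; see Appendix~\ref{appB}. The hypothesis is a linear analogue of the distinguishability condition for deterministic probabilistic automata~\cite{CT}. It is imposed on all signed combinations rather than on pairs of states, but the model need not be deterministic.

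\subsection{Misspecification and Logarithmic Loss} \label{sec:miss}

\begin{itemize}
\item Suppose that the law of the examples is within total variation distance $\eta'$ of a law that satisfies Assumption~\ref{ass}. The probabilities $P(hf)$ change by at most $2\eta'$ in total, and so do the vectors $q_t(h)$ for each $t$. The assumption therefore holds with the same $a_t(f)$ and with $\eta+2(1+\Lambda)\eta'$ in place of $\eta$. Hence SIA tolerates an inverse-polynomial amount of misspecification.
\item By~\eqref{floor}, $P(x)/Q(x)\le L^T$. Since $y\ln y\le(y-1)(1+\ln y)$ for $y\ge1$, we get $\mathrm{KL}(P\|Q)\le(1+T\ln L)\TV(P,Q)$. Our results thus also hold for the excess logarithmic loss of next-symbol prediction.
\end{itemize}

\section{Examples} \label{sec:ex}

We modify the parity model of~\cite{KMR,MR}. The alphabet is $\{0,1,\bot_0,\bot_1\}$, and $\theta_2,\dots,\theta_T$ are unknown bits. There are four states $(i,j)\in\{0,1\}^2$, where $(i,j)$ emits $i$, and two absorbing states $\bot_0,\bot_1$, which emit their names. The chain starts at $(i,i)$ with $i$ uniform. From $(i,j)$ at time $t$, it moves to $\bot_j$ with probability $\gamma$. Otherwise it moves to $(i',j\oplus\theta_{t+1}i')$ with $i'$ uniform.

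The word $i\bot_j$ has probability $\gamma$ from the state $(i,j)$, and the word $\bot_j\bot_j$ has probability one from $\bot_j$. Each has probability zero from all other states. The model is therefore $(2,\gamma)$-observable, and for $\gamma=1/T$, SIA learns it in time $\poly(T,1/\epsilon)$.

\subsection{Failure of Fixed Windows}

Before absorption, the running parity $j$ is independent of every window that omits $x_1$. A matrix of moments built from such a window of the past therefore misses the direction that encodes $j$, and has smaller rank than the process. Tabulating windows fails as well, unless the table has exponential size.

\begin{proposition}
Let $T\ge4$ and $\gamma=1/T$. Let $Q$ be a distribution under which the law of each symbol, given the past, depends only on the time and on the last $\ell\le T/2$ symbols. Then $\TV(P,Q)\ge1/80$.
\end{proposition}
\begin{proof}
Let $\zeta=\TV(P,Q)$ and $U=x_2\cdots x_{\ell+1}$. Obtain $Q'$ from $Q$ by replacing $x_1$ with a fresh uniform bit whenever $U\in\{0,1\}^\ell$. Under both $Q$ and $Q'$, the later symbols are generated from $U$ alone, by the same rule. The law of $(x_1,U)$ under $P$ is invariant under the replacement. Hence $\TV(Q,Q')\le2\zeta$.

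Let $F$ be the event that $U\in\{0,1\}^\ell$ and that some later symbol is not a bit. Then $P(F)\ge(T-\ell-1)\gamma(1-\gamma)^{T-1}\ge1/(4e)$. Let $F'\subseteq F$ be the event that, in addition, $x_1$ is a bit and the first symbol $\bot_j$ reports the wrong parity. We have $P(F')=0$ and $Q'(F')=Q(F)/2$. Therefore $3\zeta\ge(P(F)-\zeta)/2$, and $\zeta\ge1/(28e)>1/80$.
\end{proof}

\subsection{Dependence on $m$ and $\gamma$}

Change the last transition so that $(i,j)$ moves to $\bot_j$ with probability $3/4$ and to $\bot_{1-j}$ otherwise. For $\gamma=0$, the sequences are examples of a noisy parity, and the model is $(T,1/2)$-observable. For $\gamma=2^{-T}$, the model is $(2,2^{-T})$-observable and lies within distance $T2^{-T}$ of the previous one. An accurate distribution $Q$ that can be evaluated predicts the parity. Hence the bound of Theorem~\ref{th:hmm} cannot be made polynomial in $m$, nor in $\log(1/\gamma)$, unless noisy parities can be learned in polynomial time.

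\section{Conclusion and Further Research}

We have shown that observability alone makes hidden Markov models learnable in polynomial time from independent sequences, whatever their transitions. The functions of the past that spectral algorithms take as given can be found one at a time, from the residuals of the current model.

The degree of our polynomial is large, and we have not tried to reduce it. The output of SIA is an efficient next-symbol predictor but not an HMM, and we do not know whether an HMM with polynomially many states can be returned in polynomial time. It would also be interesting to extend the method to latent trees with singular edges.

\appendix

\section{Accuracy of the Empirical Averages} \label{appA}

By Lemma~\ref{lem:stop}, SIA computes at most $1+T^2(TR+1)\le3T^3R$ averages. Conditionally on what precedes it, each is an average of $N$ independent and identically distributed vectors or matrices of Frobenius norm at most $2$. The norm of its error has expectation at most $2/\sqrt N\le\tau/2$, and changes by at most $4/N$ when one term is replaced. By McDiarmid's bounded differences inequality, it exceeds $\tau$ with probability at most $\exp(-N\tau^2/32)\le\delta/(3T^3R)$. A union bound proves the first claim of Lemma~\ref{lem:acc}.

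\section{Features for Words of Any Length} \label{appB}

We prove Corollary~\ref{cor:words}. Fix $t$. For $f\in\Sigma^{T-t}$, let $\psi(f)$ be the indicator vector of the located words that occur in $f$; it has at most $T^2$ nonzero entries. The vectors $\psi_g=\sum_fP_g(f)\psi(f)$ form a space of dimension at most $k$, and $\|\psi_g\|\ge\gamma\|P_g\|_1$. Let the columns of $U$ be an orthonormal basis of this space.

Let $D=\lceil16k^2T/\delta\rceil$. Following~\cite{AMS}, let $\Pi$ have $D$ independent rows, each consisting of four-wise independent uniform signs divided by $\sqrt D$. A row is specified by a random polynomial of degree at most three over a binary field whose elements have $\mathcal O(T\log n)$ bits, so any entry can be computed in polynomial time. Put $\phi_t=\Pi\psi(x_{>t})/T^2$. The columns of $\Pi$ have norm one, so $\|\phi_t\|\le1$.

Each entry of $U^\top\Pi^\top\Pi U-I$ is an average of $D$ independent centered variables of variance at most $2$. By Markov's inequality, the Frobenius norm of this matrix exceeds $1/2$ with probability at most $8k^2/D\le\delta/(2T)$. Hence, with probability at least $1-\delta/2$, we have for all $t$ and $g$
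\[
\|q_g\|=\frac{\|\Pi\psi_g\|}{T^2}\ge\frac{\|\psi_g\|}{2T^2}\ge\frac{\gamma}{2T^2}\,\|P_g\|_1 .
\]
Lemma~\ref{lem:crit} and Theorem~\ref{th:main}, applied with $\delta/2$, complete the proof.

\end{document}
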